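# Universality of Mean-Variance Frontiers and Application to the Complexity of Optimization with Multiobjective Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the complexity of finding the long-only mean-variance efficient portfolio nearest to a given one. The main tool is a universality theorem. Every nonnegative function computed on an interval by a ReLU network is, up to scale, the holding of one asset along an efficient frontier. The market has polynomial size, and its covariance matrix is arbitrarily close to the identity. We deduce that the problem is strongly NP-hard even for such matrices. For a positive definite covariance matrix with condition number $\kappa$, we give a method that attains relative error $\varepsilon$ in time $\sqrt\kappa/\varepsilon$ times a polynomial in the input length. Under the Strong Exponential Time Hypothesis, no algorithm can improve either exponent. Without a bound on $\kappa$, it is NP-hard to distinguish an asset that is never held from one that makes up 99% of some efficient portfolio. Local minimizers can be found in polynomial time, but finding one becomes PLS-hard when a third, linear, objective is added. The same construction shows that choosing the Lasso parameter that minimizes a hold-out error is NP-hard, even for nearly orthonormal designs.

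**Key words:** Multiobjective Optimization, Weighted-Sum Scalarization, Portfolio Selection, Parametric Quadratic Programming, Computational Complexity, Lasso.

**AMS Subject Classification:** 90C29, 90C60, 90C20, 91G10.

## 1 Introduction

A multiobjective problem usually has many efficient solutions, and a further criterion is needed to select one. This leads to optimization over the efficient set [1]. Bueno, Haeser and Martínez [2] proposed to select the efficient solution that differs least from the present decision. They addressed this problem with an Inexact Restoration method in which feasibility is restored by minimizing a weighted sum with frozen weights. Their motivating example is the rebalancing of a mean-variance portfolio. Both their theory and the later analysis of Roy, So and Ma [3] concern stationary points.

The portfolio example appears to be the most favorable case for computing a true solution. There are two objectives, one linear and one convex quadratic. The feasible set is a simplex. The efficient set is a polygonal curve, which is traced by the critical line method of Markowitz [4]. If the covariance matrix is the identity, this curve has fewer segments than there are assets.

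The hardness results known to us do not cover this case. Optimization over the efficient set is NP-hard for linear problems with many objectives [5]. Disser and Skutella [6] proved that it is NP-complete to decide whether a parametric linear program ever uses a given variable. Sugishita and Carvalho [7] proved the hardness of bilevel linear programs with one upper-level variable. These reductions rely on specially constructed linear constraints. The solution paths of support vector machines and of the Lasso can have exponentially many segments [8, 9], but this limits only the methods that trace the whole path. Similarly, the bounds in [10, 11] concern the size of approximate paths and grids, and do not limit algorithms that have access to the data.

In this work we show that an efficient frontier can carry out the computation of an arbitrary one-input ReLU network (Theorem 3.1). This leads to the following results on the nearest efficient portfolio, for positive definite covariance matrices.

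1. The problem is strongly NP-hard, even if all the eigenvalues of the covariance matrix lie in an arbitrarily small fixed interval around 1 (Theorem 4.1). If the condition number $\kappa$ is unrestricted, approximation within any constant factor is NP-hard (Theorem 4.2).

2. Relative error $\varepsilon$ can be attained with $\sqrt\kappa/\varepsilon$ restorations, up to a factor polynomial in the input length (Theorem 2.1). Under the Strong Exponential Time Hypothesis, both exponents are optimal among all algorithms (Theorem 4.3).

3. A local minimizer can be found in polynomial time. With one more linear objective, this task is PLS-hard (Theorem 5.1).

The exact and the conditional lower bounds have counterparts for tuning the Lasso (Theorem 6.1).

Several ingredients come from earlier work. Fearnley, Goldberg, Hollender and Savani [12] represented gates by squared residuals and complementarity products, in nonconvex quadratic programs. Here such a representation is made exact, strongly convex and compatible with the budget constraint. Repeated folding, and its relation to the square function, are familiar from [13, 14]. The planar landscape of Section 5 follows [15, 16]. Our bisection method is related to sandwich algorithms [17].

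Section 2 states the problem and analyzes the method. Section 3 proves the universality theorem, and Section 4 derives the lower bounds. Local solutions are studied in Section 5 and the Lasso in Section 6. Section 7 contains the conclusions.

**Notation**

- $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.
- $\mathbf 1$ is the vector of ones, and $e_i$ is the $i$-th coordinate vector.
- $\ell$ is the binary length of the input, including the tolerance if there is one.
- $\operatorname{poly}(\cdot)$ stands for a polynomially bounded quantity.

## 2 Basic Method

Let $\Omega=\{x\in\mathbb R^n : x\ge0,\ \mathbf 1^Tx=1\}$. The data are a symmetric positive definite covariance matrix $M$, a vector $v$ of expected returns and a current portfolio $x_c\in\Omega$, all rational. Let $\mathcal E$ be the Pareto set of the objectives $-v^Tx$ and $x^TMx$ on $\Omega$. We consider the problem
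$$\text{Minimize } \|x-x_c\| \quad\text{subject to}\quad x\in\mathcal E. \tag{1}$$
Its optimal value is denoted by $d^*$. We write $L=\|M\|$ and $\kappa=L/\lambda_{\min}(M)$.

For $t\ge0$, let $x(t)$ be the solution of
$$\text{Minimize } \tfrac12x^TMx-t\,v^Tx \quad\text{subject to}\quad x\in\Omega. \tag{2}$$
Solving (2) will be called a *restoration*. It can be done exactly in polynomial time [18].

By uniqueness, $x(t)$ is efficient. Conversely, an efficient portfolio minimizes the variance under a linear constraint on the return, so it equals $x(t)$ for a Lagrange multiplier $t$. Hence $\mathcal E=\{x(t):t\ge0\}$. If $v$ has a unique largest entry, as in all the instances of Section 4, then $\mathcal E$ is exactly the weighted-sum set $Z$ of [2].

The map $x(\cdot)$ is continuous and piecewise affine, and it is constant beyond some $T>0$ [4]. On each piece it is given by the KKT system of a fixed support. By Cramer's rule, the breakpoints, an optimal $t$ for (1) and $(d^*)^2$ are rationals of length $\operatorname{poly}(\ell)$. In particular, a valid $T$ can be computed in polynomial time.

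Put $r(t)=v^Tx(t)$ and $S([t,t'])=(t'-t)(r(t')-r(t))$. If $0<\mu\le\lambda_{\min}(M)$, adding the variational inequalities of $x(t)$ and $x(t')$ gives
$$\mu\|x(t')-x(t)\|^2\le S([t,t']). \tag{3}$$
Thus $r$ is nondecreasing and $S$ is monotone under inclusion.

**Algorithm 2.1.** Bisection with restoration. A tolerance $\varepsilon\in(0,1]$ is given.

**Step 0.** *Initialization.* If $x_c$ satisfies the KKT conditions of (2) for some $t\ge0$, which is a linear feasibility problem, return $x_c$. Otherwise compute $\mu\in[\lambda_{\min}(M)/2,\lambda_{\min}(M)]$, $x(0)$ and $x(T)$. Start a list with the interval $[0,T]$.

**Step 1.** *Test.* If the list is empty, return the computed portfolio nearest to $x_c$. Otherwise remove an interval $I=[t,t']$ from the list and set
$$d_I=\max\{\|x(t)-x_c\|,\|x(t')-x_c\|\}.$$
If $S(I)\le\mu\varepsilon^2d_I^2/4$, discard $I$ and repeat Step 1.

**Step 2.** *Restoration.* Solve (2) at the midpoint of $I$, add both halves of $I$ to the list, and go to Step 1.

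The following lemma controls the part of the frontier that lies near $x_c$, however many segments it has.

**Lemma 2.1.** *For every $R>0$, the set $\{t\in[0,T]:\|x(t)-x_c\|\le R\}$ is covered by at most $2n+1$ closed intervals $J$ with $S(J)\le12\sqrt n\,LR^2$.*

*Proof.* Define
$$\lambda_i(t)=(Mx(t)-tv)_i-\min_j\,(Mx(t)-tv)_j,$$
and define $\lambda_i^c(t)$ in the same way with $x_c$ in place of $x(t)$. The KKT conditions give $\lambda_i(t)x_i(t)=0$. If $\|x(t)-x_c\|\le R$, then $|\lambda_i(t)-\lambda_i^c(t)|\le2LR$.

Each $\lambda_i^c$ is convex in $t$. Hence $[0,T]$ can be partitioned into at most $2n+1$ intervals on which the set $\{i:\lambda^c_i(t)\le2LR\}$ is constant. Take $t<t'$ in one of them, with $x(t)$ and $x(t')$ within distance $R$ of $x_c$. If $x_i(t')>0$, then $\lambda_i^c(t')\le2LR$. So $\lambda_i^c(t)\le2LR$ and $\lambda_i(t)\le4LR$. The same holds with $t$ and $t'$ exchanged.

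Let $\Delta=x(t')-x(t)$. Since $\mathbf 1^T\Delta=0$,
$$S([t,t'])=\Delta^TM\Delta+\lambda(t)^Tx(t')+\lambda(t')^Tx(t).$$
A nonzero term $\lambda_i(t)x_i(t')$ has $x_i(t)=0$, so it is at most $4LR|\Delta_i|$. The other sum is treated in the same way, and no index contributes to both. Therefore
$$S([t,t'])\le4LR^2+4LR\|\Delta\|_1\le12\sqrt n\,LR^2.$$
In each member of the partition, take the smallest closed interval containing all $t$ with $\|x(t)-x_c\|\le R$. The bound extends to it by continuity. $\square$

**Theorem 2.1.** *Algorithm 2.1 returns $x\in\mathcal E$ with $\|x-x_c\|\le(1+\varepsilon)d^*$. Its number of restorations and its running time are at most $\operatorname{poly}(\ell)\sqrt\kappa/\varepsilon$.*

*Proof.* We may assume $d^*>0$, so that $d^*\ge2^{-\operatorname{poly}(\ell)}$. A bisected interval $I$ satisfies $|I|\,(r(T)-r(0))>\mu\varepsilon^2(d^*)^2/4$. Hence only $\operatorname{poly}(\ell)$ different lengths occur, and all the endpoints have polynomial binary length.

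Assign to each bisected $I$ the power of two $R$ with $R/2<d_I\le R$. Since $d^*\le d_I\le\sqrt2$, only $\operatorname{poly}(\ell)$ values of $R$ occur. Fix one. The intervals assigned to it satisfy $S(I)>\alpha:=\mu\varepsilon^2R^2/16$, and their endpoints lie in the intervals $J$ of Lemma 2.1.

If such an $I$ is contained in no $J$, it contains the right endpoint of some $J$. This happens for at most $2(2n+1)$ intervals of each length.

The intervals of length $\delta$ contained in $J=[t,t']$ have disjoint interiors, and $r$ increases by more than $\alpha/\delta$ on each. Their number is at most
$$\min\{(t'-t)/\delta,\ \delta\,(r(t')-r(t))/\alpha\}.$$
Summing the two geometric series over the possible lengths gives at most
$$4\sqrt{S(J)/\alpha}\le80\,n^{1/4}\sqrt\kappa/\varepsilon$$
intervals. This proves the complexity bound.

Finally, an optimal parameter lies in some discarded interval $I$. By (3), $d_I\le d^*+\varepsilon d_I/2$. Thus $d_I\le(1+\varepsilon)d^*$. $\square$

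## 3 Universality of Efficient Frontiers

A *network* with input $\xi\in\mathbb R^d$ is a sequence of *gates*
$$\sigma_j=|a_j(\xi,\sigma)|,\qquad j=1,\dots,m,$$
where $a_j$ is a rational linear form in $\xi,\sigma_1,\dots,\sigma_{j-1}$. This is the abs-normal form of [19]. Since $\max\{0,a\}=(a+|a|)/2$, networks compute maxima, minima and ReLU units.

The *output* is $\sigma_m$. We assume that the argument of the last gate is nonnegative, appending a copy of that gate if necessary. Let $z_j^\pm(\xi)=\max\{0,\pm a_j\}$, evaluated along the computation, and put $z(\xi)=(z^-(\xi),z^+(\xi))$. This map is positively homogeneous, and its last entry is the output.

Positive weights $\omega_j$ are *admissible with constant* $\gamma\in(0,1)$ if
$$\sum_j\omega_j\,a_j(\xi,\sigma)^2\le\gamma^2\Big(\tfrac1{16}\|\xi\|^2+\sum_j\omega_j\sigma_j^2\Big)\quad\text{for all }\xi,\sigma. \tag{4}$$
Equivalently, give each input the weight $1/16$, and multiply each coefficient by the square root of the weight of its gate divided by the weight of its source. Then (4) says that this *normalized matrix* has norm at most $\gamma$. Every network has admissible weights $\omega_j=\vartheta^{2j}$ with $\gamma=1/2$, for a small $\vartheta$ of polynomial length.

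We build a market with $N$ base assets and two further assets for each gate. Let $B\in\mathbb Q^{d\times N}$ satisfy $\|B\|\le4$. Let $P\in\mathbb Q^{N\times2m}$ be nonnegative, with column sums equal to one. For $x=(u,z)\in\mathbb R^{N+2m}$ with $z=(z^-,z^+)$, put
$$y=u+Pz,\qquad \sigma=z^++z^-,\qquad p=z^+-z^-,\qquad a=a(By,\sigma).$$
Define the symmetric matrix $M$ by
$$x^TMx=\|y\|^2+\sum_{j=1}^m\omega_j\Big[\frac{2}{1-\gamma}(p_j-a_j)^2+4z_j^+z_j^-\Big]. \tag{5}$$

The brackets in (5) are nonconvex. The next lemma shows that the whole form is nevertheless positive definite, and that a correct computation adds nothing to the variance.

**Lemma 3.1.** *Suppose that (4) holds, and let $c=(1-\gamma)/(1+\gamma)$.*

1. *The eigenvalues of $M$ lie between*
$$\frac{c\,\min\{1,2\min_j\omega_j\}}{(1+\|P\|)^2}\quad\text{and}\quad\frac{(1+\|P\|)^2\max\{1,2\max_j\omega_j\}}{c^2}.$$
2. *If $z\ge0$, then $x^TMx\ge\|y\|^2$, with equality if and only if $z=z(By)$.*
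3. *If $z=z(By)$, then $Mx=(y,\,P^Ty+\tilde z)$, where $\tilde z_j^\pm=2\omega_jz_j^\mp$.*

*Proof.* Define $E,F,\Delta\ge0$ by
$$E^2=\|y\|^2+\sum_j\omega_j\sigma_j^2,\qquad F^2=\sum_j\omega_jp_j^2,\qquad \Delta^2=\sum_j\omega_j(p_j-a_j)^2.$$
Since $4z_j^+z_j^-=\sigma_j^2-p_j^2$, we have $x^TMx=E^2-F^2+2\Delta^2/(1-\gamma)$. By (4) and the triangle inequality, $|F-\Delta|\le\gamma E$. The Cauchy-Schwarz inequality then gives
$$F^2\le\gamma E^2+\frac{\Delta^2}{1-\gamma},\qquad \Delta^2\le(1+\gamma)(F^2+\gamma E^2).$$
By the first inequality and $2\ge1+c$,
$$x^TMx\ge E^2-F^2+(1+c)(F^2-\gamma E^2)=c\,(E^2+F^2).$$
By the second,
$$x^TMx\le(1+2\gamma/c)E^2+(2/c-1)F^2\le c^{-2}(E^2+F^2).$$
Now $E^2+F^2=\|y\|^2+2\sum_j\omega_j[(z_j^+)^2+(z_j^-)^2]$. The map $(u,z)\mapsto(y,z)$ and its inverse have norm at most $1+\|P\|$. This proves item 1.

If $z\ge0$, the $j$-th bracket in (5) is nonnegative. It vanishes exactly when $z_j^\pm=\max\{0,\pm a_j\}$, and then $\sigma_j=|a_j|$. Item 2 follows by induction on $j$. Item 3 follows by differentiating (5) at a point where $p=a$. $\square$

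For networks with two inputs, we write
$$\xi(s)=(\tfrac12+s,\ \tfrac12-s),\qquad z(s)=z(\xi(s)),\qquad s\in[-\tfrac12,\tfrac12].$$
Every affine function of $s$ is a linear form in $\xi(s)$, so these networks include ReLU networks of one variable with biases. Put
$$\bar y(s)=(\tfrac12+s,\,1,\,\tfrac32-s,\,1,\dots,1)\in\mathbb R^N,\qquad X(s,\zeta)=\tfrac1N\big(\bar y(s)-P\zeta,\ \zeta\big).$$

The following lemma describes the whole efficient set.

**Lemma 3.2.** *Let $M$ be given by (5), with admissible weights and $By=(y_1,y_2-y_1)$. Suppose that the first three rows of $P$ vanish and that $Pz(s)\le\mathbf 1$ for all $s\in[-\frac12,\frac12]$. Let $v_1=0$, $v_3=2$, and $v_i=1$ otherwise. Then $\mathcal E$ is the union of the curve $\{X(s,z(s)):|s|\le\frac12\}$ and the segment joining $X(-\frac12,z(-\frac12))$ to $e_3$.*

*Proof.* If $x\in\Omega$, then $y=u+Pz$ lies in the unit simplex of $\mathbb R^N$, and $v^Tx=1+y_3-y_1$. By Lemma 3.1, the objective of (2) is at least
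$$\tfrac12\|y\|^2-t(1+y_3-y_1),$$
with equality when $z=z(By)$. Let $y(t)$ minimize this expression on the unit simplex. It follows that
$$x(t)=\big(y(t)-Pz(By(t)),\ z(By(t))\big) \tag{6}$$
whenever the right-hand side is nonnegative.

For $0\le t\le1/N$, we have $y(t)=\mathbf 1/N+t(e_3-e_1)=\bar y(s)/N$, with $s=\frac12-Nt$. The right-hand side of (6) is $X(s,z(s))$, which is nonnegative by hypothesis.

For $1/N\le t\le1$, we have $y_1=0$, $y_i=(1-t)/(N-1)$ for $i\ne1,3$, and $y_3=y_2+t$. Thus $y(t)$ runs along the segment from $y(1/N)$ to $e_3$, where it stays for $t\ge1$. Since $Be_3=0$ and $z(\cdot)$ is homogeneous, (6) describes the stated segment. $\square$

We shall mostly use the matrix $P=P_K$ in which $N=3+2mK$, each column has $K$ entries equal to $1/K$, and the columns have disjoint supports in rows $4,\dots,N$. Then $\|P_K\|=K^{-1/2}$, and Lemma 3.2 applies whenever all the gates are at most 1. For $\zeta\in[0,1]^{2m}$, the point $x_c=X(0,\zeta)$ belongs to $\Omega$, and
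$$N^2\|X(s,z(s))-x_c\|^2=2s^2+(1+1/K)\|z(s)-\zeta\|^2. \tag{7}$$
On the final segment of $\mathcal E$ we have $x_1=0$, so that there
$$N^2\|x-x_c\|^2\ge1/4. \tag{8}$$

**Theorem 3.1.** *Let $\eta\in(0,1)$, and let $\varphi(s)$ be the output of a network at $\xi(s)$. In time polynomial in $1/\eta$ and in the size of the network, one can construct $M$, $v\in\{0,1,2\}^n$ and $\pi>0$ such that:*

1. *The eigenvalues of $M$ lie in $[1-\eta,1+\eta]$.*
2. *The efficient set consists of one segment and a curve parametrized by $s\in[-\frac12,\frac12]$, where $s$ is an affine function of the expected return.*
3. *Along this curve, the holding of the last asset is exactly $\pi\varphi(s)$.*

*Proof.* Let the network have $m$ gates, and let the integer $H\ge1$ bound the absolute values of its coefficients. Put
$$J=\lceil20/\eta\rceil,\qquad g=\frac1{3J(m+2)H}. \tag{9}$$
We form a new network with $m$ layers, where layer $i$ holds the values $g^i(\xi_1,\xi_2,\sigma_1,\dots,\sigma_i)$ and layer 0 is the input. These values are nonnegative when $\xi\ge0$. So each layer is obtained from the preceding one by copying gates $|g\,\cdot|$ and one gate $|g\,a_i(\cdot)|$.

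The matrix connecting two consecutive layers has norm at most $g(m+2)H=1/(3J)$. Hence the weights $\omega_j=1/2$ are admissible with $\gamma=1/J$. Moreover, at $\xi(s)$, layer $i$ has norm at most $(3J)^{-i}$.

Apply Lemma 3.2 to the new network, with $P=P_K$ and $K=J^2$. The return on the curve is $1+(1-2s)/N$, and the last holding is $g^m\varphi(s)/N$. By Lemma 3.1, the logarithm of each eigenvalue of $M$ has absolute value at most $6/(J-1)\le6\eta/19$. This gives item 1. $\square$

## 4 Lower Bounds

Consider a formula in conjunctive normal form with $k$ variables and distinct clauses of at most $w$ literals, where $w$ is fixed. Let $0<\rho\le1/16$, $\rho_j=2^{-j}\rho$ and $h=\rho_k$. Define $\tau_0=s$ and, for $j=1,\dots,k$,
$$\tau_j=|\tau_{j-1}|-\rho_j,\qquad \beta_j^\pm=\tfrac12\big(h+|\tau_{j-1}|-|\tau_{j-1}\mp h|\big)=\min\{h,\max\{0,\pm\tau_{j-1}\}\}.$$
The numbers $\beta_j^+$ and $\beta_j^-$ represent variable $j$ and its negation. Let $b_i$ be $h$ minus the sum of the numbers representing the literals of clause $i$. Set
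$$b=h-\sum_i\max\{0,b_i\},\qquad \varphi=\max\{0,b\}.$$

For $A\ge1$, let $\mathcal N(\rho,A)$ be the network with the following five classes of gates:
$$|\tau_{j-1}|;\qquad |\tau_{j-1}\mp h|;\qquad |b_i|;\qquad |b|;\qquad A\varphi=|A(b+|b|)/2|. \tag{10}$$
It has $\operatorname{poly}(k)$ gates. We have $0\le\varphi\le h$, $|\tau_j|\le\frac12$, $|b_i|\le wh$ and $|b|\le\operatorname{poly}(k)h$. For large $k$, all the gates except possibly the last are therefore at most 1.

The next lemma shows that the single parameter $s$ searches through all the truth assignments.

**Lemma 4.1.** *If the formula is unsatisfiable, then $\varphi\equiv0$. Otherwise there is $\bar s$ at which $\varphi=b=h$ and $|\tau_j|\le\rho_j-h$ for $j=0,\dots,k$.*

*Proof.* Given $s$, declare variable $j$ true when $\tau_{j-1}>0$. False literals are represented by zero. A violated clause has $b_i=h$, which gives $\varphi=0$.

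Given a satisfying assignment, set $\tau_k=0$ and $\tau_{j-1}=\pm(\tau_j+\rho_j)$, with the positive sign when variable $j$ is true. By backward induction, $h\le\tau_j+\rho_j\le\rho_{j-1}-h$. At $\bar s=\tau_0$, true literals are represented by $h$. Hence every $b_i\le0$, and $b=h$. $\square$

**Theorem 4.1.** *Fix $\eta\in(0,1)$. Consider the instances in which the eigenvalues of $M$ lie in $[1-\eta,1+\eta]$, $v\in\{0,1,2\}^n$, and the entries of $M$ and $x_c$ have a common denominator bounded by a suitable polynomial in $n$. On this class, problem (1) is NP-hard, and it is NP-complete to decide whether a given asset is held in some efficient portfolio.*

*Proof.* Take $w=3$ and $A=1$. To keep the denominators small, we let the network generate its own constants.

Let $m_0$ be $k$ plus the number of gates in (10). Put $m=2m_0$ and $H=m^2$, and let $g$ be given by (9). Start with $m_0$ gates having the values $g^4,g^8,\dots,g^{4m_0}$, obtained from $\xi_1+\xi_2=1$ by repeated multiplication by $g^4$. Set $\rho=g^{2m}$, the last of these values. Continue with $k$ halving gates $\rho_1,\dots,\rho_k$, and finish with (10). This network has $m$ gates. Its coefficients are bounded by $H$ and have the common denominator $8g^{-4}$.

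Apply the construction of Theorem 3.1. Let $x_c=X(0,\zeta)$, where the last entry of $\zeta$ is $1/8$ and the others vanish. By (5), $M$ and $x_c$ have a polynomially bounded common denominator.

By Lemmas 3.2 and 4.1, the last asset is held somewhere on $\mathcal E$ if and only if the formula is satisfiable. If an asset is ever held, it is held at $t=0$ or at a breakpoint, which serves as a certificate. This proves the second statement.

For the first, expand (7). The two copies of the inputs in layer $i$ contribute $g^{2i}(\frac12+2s^2)$ to $\|z(s)\|^2$, with no term linear in $s$. Hence
$$N^2\|X(s,z(s))-x_c\|^2=D+\Psi(s)-\tfrac14(1+1/K)\,g^m\varphi(s).$$
Here $\Psi\ge0$ collects the multiples of $s^2$ and the squares of the scaled gates (10). The constant $D$ collects the remaining terms, and
$$D\le2\Big(\tfrac1{64}+\sum_{i\ge1}(3J)^{-2i}\Big)<\tfrac14.$$

If the formula is unsatisfiable, this and (8) give $N^2(d^*)^2\ge D$. Otherwise, $|\bar s|$ and the values of the gates (10) at $\bar s$ are at most $\rho$. Therefore
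$$\Psi(\bar s)\le2\rho^2+2(m+2)\rho^2\sum_{i\ge1}g^{2i}\le3\rho^2<\tfrac14g^m2^{-k}\rho,$$
because $\rho=g^{2m}$, $g\le1/60$ and $m>k$. Thus $N^2(d^*)^2<D$. Since $D$ is computable in polynomial time, a solution of (1) decides satisfiability. $\square$

The decisive holding in this proof is exponentially small. Theorem 2.1 suggests why: for bounded $\kappa$, inverse polynomial accuracy is easy to attain. If $\kappa$ is unrestricted, the hardness appears at the scale of the whole budget.

**Theorem 4.2.** *Fix $\eta\in(0,1)$. For general positive definite $M$, it is NP-hard to distinguish between the case in which $x_n=0$ for all $x\in\mathcal E$ and the case in which $x_n\ge1-\eta$ for some $x\in\mathcal E$. Consequently, it is NP-hard to approximate (1) within any constant factor, or within any constant additive error smaller than 1.*

*Proof.* Take $w=3$, $\rho=1/16$ and $k$ large, and let $m$ be the number of gates in (10). Put $K=\lceil(m+3)/\eta\rceil$, $N=K+3$ and $A=(K-m)/h$. Let all the entries in rows $4,\dots,N$ of $P$ be $1/K$.

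The gates of $\mathcal N(\rho,A)$ sum to at most $K$, so Lemma 3.2 applies with any admissible weights. If the formula is unsatisfiable, then $x_n=0$ on $\mathcal E$. Otherwise $x_n=(K-m)/(K+3)\ge1-\eta$ at $\bar s$. For $x_c=e_n$, the two cases give $d^*\ge1$ and $d^*\le\sqrt2\,\eta$, respectively. $\square$

The sharp lower bound uses a standard hypothesis [20].

**Strong Exponential Time Hypothesis (SETH).** For every $\delta>0$ there is $w$ such that satisfiability of formulas with $k$ variables and clauses of at most $w$ literals cannot be decided in time $O(2^{(1-\delta)k})$.

To match Theorem 2.1 we must avoid two losses. The $k$ foldings may increase $\kappa$ only by a polynomial factor. Also, the distance to $x_c$ must be almost the same at all the $2^k$ assignments. The second requirement can be met because the folded curve lies close to a sphere.

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. For fixed $w$, large $k$ and any integer $A\in[1,2^k]$, a formula can be transformed in polynomial time into an instance of (1) and a tolerance $\varepsilon$, with*
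$$\sqrt\kappa\le n^CA,\qquad 1/\varepsilon\le n^C2^k/A,$$
*so that any $x\in\mathcal E$ with $\|x-x_c\|\le d^*+\varepsilon$ decides its satisfiability.*

*Consequently, under SETH, if an algorithm attains additive or relative error $\varepsilon$ in time $\operatorname{poly}(\ell)\,\kappa^{\alpha_1}\varepsilon^{-\alpha_2}$, with constants $\alpha_1,\alpha_2\ge0$, then $\alpha_1\ge1/2$ and $\alpha_2\ge1$.*

*Proof.* We use $\mathcal N(\rho,A)$ with $\rho=1/16$, and $P=P_1$. Let $m$ be the number of gates.

*Condition number.* Put $\vartheta=1/(16km^3)$. Give the five classes in (10) the respective weights
$$\vartheta^2(1-1/k)^{2j},\qquad \vartheta^4,\qquad \vartheta^6,\qquad \vartheta^8,\qquad \vartheta^{10}/A^2.$$
Note that $(1-1/k)^{2j}\ge1/16$ for $j\le k$.

In the normalized matrix, the links between consecutive gates of the first class form a shift of norm $1-1/k$. Every other coefficient links an input or a gate to a gate of a later class. It is bounded by $m^2$, or by $Am^2$ for the output, so its normalized value is at most $4m^2\vartheta$. There are at most $4m^2$ such entries, and they form a matrix of norm at most $8m^3\vartheta=1/(2k)$.

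Thus (4) holds with $\gamma=1-1/(2k)$. By Lemma 3.1, the eigenvalues of $M$ lie in $[n^{-C}A^{-2},n^C]$ for an absolute constant $C$.

*Choice of $x_c$.* Write $\sigma_j=|\tau_{j-1}|$. For every $s$,
$$\tau_{j-1}^2-\tau_j^2=2\rho_j\sigma_j-\rho_j^2.$$
The squares of the three gates $|\tau_{j-1}|$, $|\tau_{j-1}\mp h|$ sum to $3\tau_{j-1}^2+2h^2$. Telescoping gives
$$s^2+3\sum_{j=1}^k\tau_{j-1}^2=(3k+1)\tau_k^2+\sum_{j=1}^k(3j+1)(2\rho_j\sigma_j-\rho_j^2). \tag{11}$$

Let both entries of $\zeta$ that belong to the gate $\sigma_j$ be $c_j=(3j+1)\rho_j$. Let both entries that belong to the output be $\rho$, and let the others vanish. Set $x_c=X(0,\zeta)$.

A gate with value $\sigma$, whose two entries of $\zeta$ equal $c$, contributes $\sigma^2-2c\sigma+2c^2$ to $\|z-\zeta\|^2$. Hence the terms linear in $\sigma_j$ cancel those of (11), and (7) becomes
$$\frac{N^2}2\|X(s,z(s))-x_c\|^2=D+(3k+1)\tau_k^2+\sum_ib_i^2+b^2+A^2\varphi^2-2\rho A\varphi, \tag{12}$$
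where
$$D=2kh^2+2\rho^2+\sum_{j=1}^k\big(2c_j^2-(3j+1)\rho_j^2\big).$$
Since $\sum_{j\ge1}(3j+1)^24^{-j}=29/3$, we have $0<D\le23\rho^2<1/8$. Put $d_0=\sqrt{2D}/N<1/(2N)$.

*Gap.* If the formula is unsatisfiable, (8) and (12) give $d^*\ge d_0$. Otherwise, at $\bar s$ we have $\tau_k=0$ and $A\varphi=Ah\le\rho$. For large $k$, the right-hand side of (12) is then at most
$$D+(mw^2+1)h^2-\rho Ah\le D-\rho Ah/2.$$
Hence $d_0^2-(d^*)^2\ge\rho Ah/N^2$, and so $d_0-d^*\ge\rho Ah/N$. Take
$$\varepsilon=\frac{\rho Ah}{2N}=\frac{A\,2^{-k}}{512N}.$$
A solution with additive error $\varepsilon$ is at distance less than $d_0$ from $x_c$ exactly when the formula is satisfiable.

Finally, relative error $\varepsilon/2$ implies additive error $\varepsilon$, since $d^*\le\sqrt2$. With $A=2^k$, the supposed algorithm decides satisfiability in time $\operatorname{poly}(k)2^{2\alpha_1k}$. With $A=1$, it does so in time $\operatorname{poly}(k)2^{\alpha_2k}$. This holds for every $w$, so SETH gives both inequalities. $\square$

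Intermediate values of $A$ show that the two factors must be multiplied. For example, $A=2^{\lfloor k/2\rfloor}$ excludes the running time $\operatorname{poly}(\ell)(\sqrt\kappa+1/\varepsilon)$ under SETH.

## 5 Local Solutions

In view of Section 4, it is natural to ask only for a local minimizer. The answer depends on the number of objectives.

We use the class PLS of local search problems [21] and the following PLS-hard form of the problem ITER (see [15]). A Boolean circuit computes a map $\Gamma$ of $\{0,\dots,U-1\}$ into itself, where $U$ is a power of two. Call $a$ *active* if $\Gamma(a)>a$. Given that 0 is active, find an active $b$ such that $\Gamma(b)$ is inactive.

Triangulate the plane by cutting each unit square along its diagonal of direction $(1,1)$. The next lemma shows that networks interpolate circuits exactly.

**Lemma 5.1.** *Let a Boolean circuit compute $F:\{0,\dots,2U\}^2\to\mathbb Z$. One can construct in polynomial time a network with input $(s_1,s_2,1)$ such that, on $[0,2U]^2$, the piecewise affine interpolant $\hat F$ of $F$ is a linear form in its inputs and gates.*

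*Proof.* Adding a constant, assume $F\ge0$. For $i\in\{0,1,2,3\}$, let $\delta_i(u)=\operatorname{dist}(u,i+4\mathbb Z)$. On the relevant range, it is computed with $O(\log U)$ gates by the recursion
$$\operatorname{dist}(u,2^j\mathbb Z)=2^{j-1}-\big|\operatorname{dist}(u,2^{j+1}\mathbb Z)-2^{j-1}\big|.$$
The sum of the nodal basis functions of the vertices congruent to $(i,j)$ modulo 4 is
$$\Lambda_{ij}(s)=\max\big\{0,\ 1-\max\{\delta_i(s_1),\ \delta_j(s_2),\ |\delta_i(s_1+1)-\delta_j(s_2+1)|\}\big\}.$$

If $\Lambda_{ij}(s)>0$, exactly one such vertex $(i+4a',j+4b')$ is within distance 1 of $s$ in the maximum norm. Then $u=s_1-i+2$ lies in $[4a'+1,4a'+3]$. The binary digits of $a'$ are obtained, starting from the most significant one, by
$$\text{digit}_l=\min\{1,\max\{0,u-2^{l+2}\}\},\qquad u\leftarrow u-2^{l+2}\,\text{digit}_l.$$
The digits of $b'$ are obtained in the same way.

Now evaluate the circuit, using minima for conjunctions and $1-(\cdot)$ for negations. This produces numbers $F_{ijl}(s)\in[0,1]$. Whenever $\Lambda_{ij}(s)>0$, they are the binary digits of $F$ at that vertex. Therefore
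$$\hat F=\sum_{i,j,l}2^l\min\{\Lambda_{ij},F_{ijl}\}.\qquad\square$$

**Theorem 5.1.**

1. *A local minimizer of (1) can be computed in polynomial time.*
2. *If $\mathcal E$ is replaced by the Pareto set on $\Omega$ of a positive definite quadratic form and two linear objectives, computing a local minimizer is PLS-hard.*

*Proof.* For item 1, parametrize $\mathcal E$ by the expected return. This parametrization is a piecewise affine homeomorphism from an interval, and it is evaluated by convex quadratic programming. The squared distance $\psi$ to $x_c$ is a strictly convex quadratic on each piece. So its local minimizers are rationals with denominators at most some computable $Q=2^{\operatorname{poly}(\ell)}$.

Take a uniform grid on the interval with spacing less than $1/(2Q^2)$. Binary search, comparing consecutive grid points, finds a grid point whose value does not exceed those of its neighbors. The adjacent cells contain a local minimizer of $\psi$. It is the only rational in these cells with denominator at most $Q$, and continued fractions recover it.

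For item 2, take an instance of ITER. Let $\mathcal V$ be the set of integer points $(a,b)$ with $0\le b\le a<U$ such that either $a$ is active, or $b$ is active and $a\le\Gamma(b)$. Put $F(a,b)=-(a+b)$ on $\mathcal V$, and $F(a,b)=a+b$ elsewhere. Call $(\Gamma(b),b)$ a *solution point* if $b$ solves ITER.

Let $\mathcal D$ be any convex set with $[0,U]^2\subseteq\mathcal D\subseteq[0,2U]^2$. We claim that each $s\in\mathcal D$ that is not a solution point has a feasible direction $d$ with $\|d\|_\infty\le1$ and $\hat F'(s;d)\le-1$.

- Outside $[0,U]^2$, we have $\hat F=s_1+s_2$ locally. Take $d=-s/\|s\|_\infty$.
- At a point of $[0,U]^2$ that is not a vertex, move parallel to an edge of the smallest simplex containing it. The values of $F$ at adjacent vertices differ by at least 1.
- A vertex outside $\mathcal V$ is not the origin. Move to the left or down.
- At $(a,b)\in\mathcal V$, move up if $a$ is active and $b<a$. Move to the right if $b$ is active and $a<\Gamma(b)$. If neither case holds, $(a,b)$ is a solution point.

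Now use (5) with $N=200$ and $By=(y_1,y_2,\mathbf 1^Ty/N)$. Let the first two rows of $P$ vanish, and let its other entries be $1/(N-2)$. Put $s=NU(y_1,y_2)$. On $\Omega$, affine functions of $s$ are linear forms in $By$. By Lemma 5.1, we can choose a network whose output on $[0,2U]^2$ is
$$\theta(s)=\frac14-\frac{\hat F(s)}{16U}\in[0,3/8].$$
Let $z'$ consist of the other entries of $z$. Scale all the gates but the last by a factor $2^{-\operatorname{poly}(\ell)}$, compensating in the last one. In this way we ensure that $\|z'\|_1\le1/N$, and that $z'$ is Lipschitz in $s$ with constant $1/(NU)$ from $\|\cdot\|_\infty$ to $\|\cdot\|_1$. Then choose admissible weights.

The objectives are $x^TMx$, $x_1$ and $x_2$. As in Section 2, the efficient points are the minimizers of $\frac12x^TMx+t_1x_1+t_2x_2$ with $t_1,t_2\ge0$. The minimizers of $\frac12\|y\|^2+t_1y_1+t_2y_2$ on the unit simplex are its points with $y_1,y_2\le y_3=\dots=y_N$. For them, $y_1+y_2\le2/N$, and $s$ ranges over a convex set $\mathcal D$ as above. Moreover,
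$$\chi:=1-y_1-y_2-\theta-\|z'\|_1\ge0.$$
The argument of Lemma 3.2 therefore shows that the efficient set consists of the corresponding points $(y-Pz(By),z(By))$.

For $x_c=e_n$, the squared distance is
$$(1-\theta)^2+y_1^2+y_2^2+\|z'\|^2+\chi^2/(N-2).$$
Along the direction $d$, we have $\theta'\ge1/(16U)$. The derivative of the first term is at most $-5/(64U)$. The derivatives of the other terms sum to at most $12/(NU)$, which is less than $5/(64U)$. Hence every local minimizer corresponds to a solution point, and $NUx_2$ solves ITER. $\square$

## 6 Application to the Choice of the Lasso Parameter

For a design matrix $W$ of full column rank and a response $f$, the Lasso estimate [22] with parameter $\lambda\ge0$ is the solution $\hat x(\lambda)$ of
$$\text{Minimize } \tfrac12\|Wx-f\|^2+\lambda\|x\|_1. \tag{13}$$
This is a weighted sum of two objectives. Choosing $\lambda$ to minimize the squared error on a hold-out sample is thus another problem with a multiobjective constraint.

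**Theorem 6.1.**

1. *For every fixed $\eta\in(0,1)$, it is NP-hard to decide whether a given variable ever enters the Lasso path, and to minimize the hold-out error over $\lambda\ge0$. This holds even with one hold-out observation and all the singular values of $W$ in $[1-\eta,1+\eta]$.*
2. *Under SETH, no algorithm minimizes the hold-out error within an additive $\varepsilon$ in time $\operatorname{poly}(\ell)\varepsilon^{-\alpha}$ with $\alpha<1$. This holds even if the singular values of $W$ lie in $[n^{-C},n^C]$.*

*Proof.* For item 1, use the layered network, the weights and the number $K$ from Theorem 4.1. For item 2, use those from Theorem 4.3, with $A=1$. In both cases $2\omega_j\le1$, and the gates are at most $\xi_1+\xi_2$ when $\xi\ge0$.

Define $M$ by (5), where $P$ is $P_K$ with four initial zero rows instead of three, and
$$By=(y_1-2y_2+y_3,\ \ y_2-2y_3+y_4).$$
Since $\|B\|\le4$, the eigenvalue bounds are unchanged. Put $v_i=i$ for $i\le4$, and $v_i=5$ otherwise.

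A rational $W$ with $W^TW=M$ can be computed in polynomial time. Indeed, take an $LDL^T$ factorization, write each pivot as an integer divided by a square, and use the binary expansion of that integer to write it as a sum of squares. Set $f=WM^{-1}v$, so that $W^Tf=v$.

For $i\le N$, let $y_i=\max\{0,v_i-\lambda\}$. Then
$$By=\big(\max\{0,1-|\lambda-2|\},\ \max\{0,1-|\lambda-3|\}\big).$$
Let $z=z(By)$ and $x=(y-Pz,z)$. The entries of $z$ are at most 1, and they vanish unless $1<\lambda<4$. Hence $x\ge0$.

By item 3 of Lemma 3.1, the entries of $v-Mx$ are $\min\{v_i,\lambda\}$ on the base coordinates, and $\min\{5,\lambda\}-2\omega_jz_j^\mp$ on the coordinate $z_j^\pm$. All of them lie in $[0,\lambda]$, and they equal $\lambda$ wherever $x$ is positive. These are the optimality conditions of (13). Thus $x=\hat x(\lambda)$.

For $\lambda\in[2,3]$, the vector $By$ runs through all the inputs $\xi(s)$. For other $\lambda$, it is a nonnegative multiple of one of them. By Lemma 4.1, $\hat x_n(\lambda)\ne0$ for some $\lambda$ if and only if the formula is satisfiable.

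The hold-out observation with features $e_n$ and response 1 has error $(1-\hat x_n(\lambda))^2$. Its minimum is less than 1 exactly in the satisfiable case, which proves item 1. In the setting of item 2, that minimum is either 1 or at most $1-h$. Taking $\varepsilon=h/2=2^{-k}/32$ completes the proof. $\square$

On the instances of item 2, $\hat x(\cdot)$ has a polynomially bounded Lipschitz constant and vanishes for $\lambda\ge5$. A uniform grid of $\operatorname{poly}(n)/\varepsilon$ parameters therefore attains error $\varepsilon$. Under SETH, its exponent in $\varepsilon$ cannot be improved.

## 7 Conclusions

Two convex objectives and a simplex are enough to make a multiobjective constraint intractable. Each restoration may be an almost perfectly conditioned quadratic program, while the curve of restored points encodes an arbitrary network. The following table collects the results for the nearest efficient portfolio, with $M$ positive definite.

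| Objectives | Covariance matrix | Task | Complexity |
|---|---|---|---|
| Two | Near the identity | Exact solution | Strongly NP-hard |
| Two | Condition number $\kappa$ | Relative error $\varepsilon$ | $\operatorname{poly}(\ell)\sqrt\kappa/\varepsilon$, with optimal exponents under SETH |
| Two | Arbitrary | Constant-factor approximation | NP-hard |
| Two | Arbitrary | Local minimizer | Polynomial |
| Three | Arbitrary | Local minimizer | PLS-hard |

These are worst-case statements about global and local minimizers. They are compatible with the good numerical behavior reported in [2], and they do not address the weaker stationarity conditions used there.

Two questions remain open. The lower bound in $\varepsilon$ uses condition numbers that grow polynomially with $n$, and we have not determined the best exponent for a fixed $\kappa$. Also, the reduction of Section 5 uses ill-conditioned matrices, so the complexity of local minimization with three objectives and bounded $\kappa$ is not settled here.

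## References

[1] Yamamoto, Y.: Optimization over the efficient set: overview. J. Global Optim. 22, 285–317 (2002)

[2] Bueno, L. F., Haeser, G., Martínez, J. M.: A flexible Inexact Restoration method and application to optimization with multiobjective constraints under weighted-sum scalarization. Preprint, Optimization Online (2013)

[3] Roy, A., So, G., Ma, Y.-A.: Optimization on Pareto sets: on a theory of multi-objective optimization. arXiv:2308.02145 (2023)

[4] Markowitz, H.: The optimization of a quadratic function subject to linear constraints. Naval Res. Logist. Quart. 3, 111–133 (1956)

[5] Fülöp, J.: On the equivalence between a linear bilevel programming problem and linear optimization over the efficient set. Technical report, Hungarian Academy of Sciences (1993)

[6] Disser, Y., Skutella, M.: The simplex algorithm is NP-mighty. ACM Trans. Algorithms 15, Article 5 (2018)

[7] Sugishita, N., Carvalho, M.: Complexity of bilevel linear programming with a single upper-level variable. Preprint (2025)

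[8] Gärtner, B., Jaggi, M., Maria, C.: An exponential lower bound on the complexity of regularization paths. J. Comput. Geom. 3, 168–195 (2012)

[9] Mairal, J., Yu, B.: Complexity analysis of the Lasso regularization path. In: Proceedings of ICML (2012)

[10] Giesen, J., Müller, J., Laue, S., Swiercy, S.: Approximating concavely parameterized optimization problems. In: Advances in Neural Information Processing Systems 25 (2012)

[11] Ndiaye, E., Le, T., Fercoq, O., Salmon, J., Takeuchi, I.: Safe grid search with optimal complexity. In: Proceedings of ICML (2019)

[12] Fearnley, J., Goldberg, P. W., Hollender, A., Savani, R.: The complexity of computing KKT solutions of quadratic programs. In: Proceedings of STOC (2024)

[13] Telgarsky, M.: Benefits of depth in neural networks. In: Proceedings of COLT (2016)

[14] Yarotsky, D.: Error bounds for approximations with deep ReLU networks. Neural Networks 94, 103–114 (2017)

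[15] Fearnley, J., Goldberg, P. W., Hollender, A., Savani, R.: The complexity of gradient descent: CLS = PPAD ∩ PLS. J. ACM 70, Article 7 (2023)

[16] Hollender, A., Zampetakis, M.: The computational complexity of finding stationary points in non-convex optimization. In: Proceedings of COLT (2023)

[17] Rote, G.: The convergence rate of the sandwich algorithm for approximating convex functions. Computing 48, 337–361 (1992)

[18] Kozlov, M. K., Tarasov, S. P., Khachiyan, L. G.: The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. 20(5), 223–228 (1980)

[19] Griewank, A.: On stable piecewise linearization and generalized algorithmic differentiation. Optim. Methods Softw. 28, 1139–1178 (2013)

[20] Impagliazzo, R., Paturi, R.: On the complexity of k-SAT. J. Comput. System Sci. 62, 367–375 (2001)

[21] Johnson, D. S., Papadimitriou, C. H., Yannakakis, M.: How easy is local search? J. Comput. System Sci. 37, 79–100 (1988)

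[22] Tibshirani, R.: Regression shrinkage and selection via the lasso. J. Roy. Statist. Soc. Ser. B 58, 267–288 (1996)
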